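# A NOTE ON FOURIER SPARSE LEVERAGE SCORES FOR LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to absolute constants, the total leverage score of $s$-sparse Fourier functions under every log-concave density on the line. It is always $O(s\log s)$, and it gives the sample complexity of kernel-oblivious active regression to within one logarithm. This settles questions from [EMM20].

The Fourier sparse leverage score of a density $p$ on $\mathbb R$ is
$$\tau_s(x)=\sup_f\frac{p(x)|f(x)|^2}{\int|f|^2p},\qquad f(t)=\sum_{j=1}^s c_je^{i\lambda_jt},\quad c_j\in\mathbb C,\ \lambda_j\in\mathbb R .$$
Its integral, which is at least $s$, governs importance sampling for active regression and kernel approximation [CP19, AKM+19, EMM20]. The published bounds on this integral are $O(s\log s)$ for the uniform density [BE06, Erd17], and $O(s\log s)$ and $O(s^{3/2})$ for the Laplace and Gaussian densities respectively [EMM20]. Section 2 of [EMM20] asks for these gaps to be closed, and Section 1.2 there raises the case of other densities. We give one formula that is sharp for all log-concave $p$. Below, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

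**Proposition 1.** *Let $p$ be a log-concave density on $\mathbb R$, and let $w_k$ be the length of the interval $I_k=\{p\ge e^{-2^k}\sup p\}$. Put $\gamma_k=\sqrt{w_{k+1}/w_k-1}$. Then for all $s\ge1$,*
$$\int\tau_s\;\asymp\; s\,L_p(s),\qquad\text{where}\quad L_p(s)=1+\sum_{0\le k\le\log_2s}\gamma_k. \tag{1}$$

Log-concavity gives $w_{k+1}\le2w_k$, so $\gamma_k\le 1$ and $L_p(s)\le2+\log_2s$.

The learning problem we have in mind is that of [AKM+19] and Section 4 of [EMM20]. A probability measure $\mu$ on $\mathbb R$ specifies a stationary kernel and the functions $f_\alpha(x)=\int\alpha(\lambda)e^{i\lambda x}d\mu(\lambda)$, $\alpha\in L^2(\mu)$. Let $v_x(\lambda)=e^{-i\lambda x}$, and let $G=\int v_xv_x^*\,p(x)dx$ act on $L^2(\mu)$. The statistical dimension is $s_{\mu,\epsilon}=\operatorname{tr}G(G+\epsilon)^{-1}$.

An *oblivious* learner picks $N$ random points, not necessarily independent, knowing only $p$ and $s$. It is then given $\mu$ and $\epsilon>0$ with $s_{\mu,\epsilon}\le s$, and the values of $f_\alpha+\nu$ at its points, where $\nu$ is an arbitrary fixed noise function. With probability at least $0.9$ its output $\hat f$ must satisfy
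$$\|\hat f-f_\alpha\|_p^2\le40\left(\|\nu\|_p^2+\epsilon\|\alpha\|_\mu^2\right), \tag{2}$$
where the norms are those of $L^2(p)$ and $L^2(\mu)$.

**Proposition 2.** *For log-concave $p$, the least $N$ for which an oblivious learner exists satisfies $sL_p(s)\lesssim N\lesssim sL_p(s)\log(2s)$.*

In particular $O(s\log^2s)$ labels always suffice. This was shown for uniform $p$ in Theorem 2 of [AKM+19].

The idea behind (1) is as follows. To carry mass where $p$ has dropped by a factor $e^{R}$, a function must grow exponentially in $R$, and only large clusters of frequencies can do so. Lemma 6 replaces these clusters by a few modulated polynomials. Since they are few, the weight can be absorbed into them at little cost (Lemma 7), and an unweighted bound (Lemma 5) then applies. We begin by assigning to each frequency a height, which measures the size of its cluster.

**Lemma 3.** *Given $\lambda_1,\dots,\lambda_s\in\mathbb R$, there are $y_1,\dots,y_s\ge100$ such that*
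$$\Theta(x):=\sum_j\frac{y_j}{(x-\lambda_j)^2+y_j^2}\le\frac1{50}\qquad(x\in\mathbb R).$$
*Moreover, with $E_m=\bigcup_j[\lambda_j-my_j,\lambda_j+my_j]$ and $\Xi(\xi)=\sum_jy_j/(\xi-\lambda_j)^2$, for all $m\ge1$,*
$$\#\left(E_m\cap\tfrac12\mathbb Z\right)\lesssim ms,\qquad\sum_{\xi\in\frac12\mathbb Z\setminus E_m}\Xi(\xi)\lesssim\frac sm. \tag{3}$$

**Proof :**
(Lemma 3) Put $z_j=\lambda_j+iy_j$ and $\kappa=1/200$. The function $\frac12\sum_{j,l}\log|z_j-\bar z_l|-\kappa\sum_jy_j$ tends to $-\infty$ as $y$ leaves compact subsets of $(0,\infty)^s$. At a maximum,
$$\sum_l\frac{y_j+y_l}{|z_j-\bar z_l|^2}=\kappa\qquad\text{for each }j. \tag{4}$$
The term $l=j$ gives $y_j\ge100$. To bound $\Theta$ we use the nearest-point argument of potential theory. If $z_j$ is nearest to $x$, then $|z_j-\bar z_l|\le2|x-z_l|$ for all $l$, so $\Theta(x)\le4\kappa$.

The left side of (4) is the Poisson integral of $\Theta$ at $z_j$. Since $y/(y^2+u^2)\le\int_{\max(y,|u|)}^\infty2y\rho^{-3}d\rho$, we get
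$$\kappa\le\frac1\pi\int_{y_j}^\infty\frac{2y_j}{\rho^3}\left(\int_{\lambda_j-\rho}^{\lambda_j+\rho}\Theta\right)d\rho .$$
Hence for some $\rho_j\ge y_j$ the inner integral is at least $\kappa\rho_j$. Select disjoint intervals among the $[\lambda_j-\rho_j,\lambda_j+\rho_j]$ greedily, longest first. Their radii sum to at most $\int\Theta/\kappa=\pi s/\kappa$, and their $(m+2)$-fold dilates cover $E_m$. This proves the first part of (3). In the second part, each $j$ contributes $O(1/m)$. ∎

**Lemma 4.** *Let $r(z)=P(z)/\prod_j(z-\lambda_j)$, where $\deg P<s$ and $\lambda_j\in\mathbb R\setminus\mathbb Z$. Let $\xi\in\mathbb R\setminus E_1$. Then*
$$|r(\xi)|^2\le\Xi(\xi)\sum_{k\in\mathbb Z}|r(k)|^2. \tag{5}$$
*Further, let $\Gamma$ be a segment of the vertical line through $\xi$, or a horizontal segment in the cone $|\operatorname{Re}z-\xi|\le|\operatorname{Im}z|$. Then for $Y\ge100$,*
$$\int_\Gamma|r(z)|^2e^{-2(2\Xi(\xi)+1/Y)|z-\xi|}\,|dz|\;\lesssim\;A(\xi)^2:=\sum_{k\in\mathbb Z}\frac{|r(k)|^2}{1+(k-\xi)^2/Y^2}. \tag{6}$$

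**Proof :**
(Lemma 4) We move the poles off the real line, allowing $Y=\infty$. Put $\eta_j=y_j/(\lambda_j-\xi)\in(-1,1)$ and
$$Q_j(z)=z-\lambda_j+i\eta_j(z-\xi),\qquad \tilde r(z)=\frac{P(z)}{(1-i(z-\xi)/Y)\prod_jQ_j(z)}.$$
On $\mathbb R$ we have $|Q_j(x)|\ge|x-\lambda_j|$, so $\sum_k|\tilde r(k)|^2\le A(\xi)^2$. From $y_j=\eta_j(x-\xi)-\eta_j(x-\lambda_j)$ we also get $y_j^2\le2|Q_j(x)|^2$. The root $\zeta_j$ of $Q_j$ has imaginary part $-y_j/(1+\eta_j^2)\le-50$, and
$$\frac{|\operatorname{Im}\zeta_j|}{|x-\zeta_j|^2}=\frac{y_j}{|Q_j(x)|^2}\le\frac{3y_j}{(x-\lambda_j)^2+y_j^2}. \tag{7}$$
Let $\zeta$ range over the $\zeta_j$ and, if $Y<\infty$, the point $\xi-iY$. Then $\sum_\zeta|\operatorname{Im}\zeta|/|x-\zeta|^2\le0.07$ on $\mathbb R$.

This yields a Bernstein inequality of the kind studied in [Dya02]. Norms in this proof are those of $L^2(\mathbb R)$. The Blaschke product $\Pi(z)=\prod_\zeta(z-\bar\zeta)/(z-\zeta)$ satisfies
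$$|\Pi(x-i)|^2=\prod_\zeta\left(1+\frac{4|\operatorname{Im}\zeta|}{|x-i-\zeta|^2}\right)\le e^{5\cdot0.07}<1.2^2 .$$
As $\tilde r/\Pi$ lies in the Hardy space of the lower half-plane, $\|\tilde r(\cdot-i)\|\le1.2\|\tilde r\|$. Write $\tilde r(z)=\int_0^\infty F(t)e^{izt}dt$. Plancherel's theorem and $t\le e^{t-1}$ give $\|\tilde r'\|\le e^{-1}\|\tilde r(\cdot-i)\|\le\|\tilde r\|/2$. Comparing $|\tilde r(k)|^2$ with the integral of $|\tilde r|^2$ over $[k-\frac12,k+\frac12]$, we obtain
$$A(\xi)^2\ge\|\tilde r\|^2-\|\tilde r\|\|\tilde r'\|\ge\|\tilde r\|^2/2. \tag{8}$$

For (5), take $Y=\infty$ and expand $\tilde r$ in the orthonormal Takenaka–Malmquist functions
$$\frac{\sqrt{|\operatorname{Im}\zeta_j|/\pi}}{z-\zeta_j}\prod_{l<j}\frac{z-\bar\zeta_l}{z-\zeta_l},\qquad 1\le j\le s.$$
Cauchy–Schwarz and the equality in (7) give $|r(\xi)|^2=|\tilde r(\xi)|^2\le\Xi(\xi)\|\tilde r\|^2/\pi$. Now use (8).

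For (6), note that $|z-\lambda_j|\ge|\xi-\lambda_j|/2$ in the cone. There we therefore have
$$|r(z)|\le|\tilde r(z)|\,e^{(2\Xi(\xi)+1/Y)|z-\xi|}.$$
The integral of $|\tilde r|^2$ over a horizontal line in the upper half-plane is at most $\|\tilde r\|^2$. Over the ray $\xi+i\mathbb R_+$ it is at most $\pi\|F\|^2=\|\tilde r\|^2/2$, because the Laplace transform has norm $\sqrt\pi$ on $L^2(\mathbb R_+)$. Together with (8), this handles the upper half-plane. For the lower one, consider $\overline{r(\bar z)}$. ∎

Say that $\sum_lP_l(t)e^{i\xi_lt}$, with polynomials $P_l$ and real $\xi_l$, has *order* $\sum_l(1+\deg P_l)$. Replacing $t^n$ by $((e^{i\theta t}-1)/i\theta)^n$ and letting $\theta\to0$ shows that a function of order $s$ is a limit of $s$-sparse functions. The convergence is locally uniform, and it holds in $L^2(p)$ because $p$ has all moments.

Rational functions enter through Fourier coefficients. If $f=\sum_jc_je^{i\lambda_jt}$ with $\lambda_j\notin\mathbb Z$, then
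$$\frac1{2\pi}\int_0^{2\pi}f(t)e^{-ikt}dt=r(k),\qquad r(z)=\frac1{2\pi i}\sum_j\frac{c_j(1-e^{2\pi i\lambda_j})}{z-\lambda_j}. \tag{9}$$
In the next two lemmas we can arrange $\lambda_j\notin\mathbb Z$ by shifting all the frequencies.

**Lemma 5.** *If $f$ has order at most $s$ and $a<x<b$, then*
$$|f(x)|^2\lesssim\frac{s}{\sqrt{(x-a)(b-x)}}\int_a^b|f|^2 .$$

**Proof :**
(Lemma 5) We may assume that $f\in V=\operatorname{span}\{e^{i\lambda_jt}\}_{j\le s}$, that $[a,b]=[0,4\pi]$, and that $x\le2\pi$. Let $(f_l)$ be an orthonormal basis of $V$ in $L^2([0,2\pi],dt/2\pi)$. Put $K=\sum_l|f_l|^2$ and $m=\sqrt{2\pi/x}$.

Write $f_l=u_l+u_l^\perp$, where $u_l$ consists of the Fourier modes in $E_m$. Bessel's inequality gives $\sum_l|u_l(t)|^2\le\#(E_m\cap\mathbb Z)$ for every $t$. For an integer $k\notin E_m$, (5) and (9) give $\sum_l|\hat f_l(k)|^2\le\Xi(k)$. So by (3),
$$\int_0^xK\lesssim xms+s/m\lesssim s\sqrt x .$$
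We finish by averaging over translates, as in [BE06]. For $t\in[0,x]$ the function $f(\cdot+x-t)$ lies in $V$, whence $|f(x)|^2\le K(t)\int_0^{4\pi}|f|^2$. Average this over $t\in[0,x]$. ∎

**Lemma 6.** *Let $H$ and $J$ be adjacent intervals with $|J|=\delta|H|$, where $0<\delta\le7$, and let $R>0$. For every $s$-sparse $f$ there is $g=\sum_{l=1}^BP_l(t)e^{i\xi_lt}$ of order $O(s\sqrt\delta)$ such that*
$$B\lesssim\frac{s\sqrt\delta}R\qquad\text{and}\qquad\int_J|f-g|^2\lesssim e^R\int_H|f|^2 .$$

If $R$ is a large multiple of $s\sqrt\delta$, then $g=0$ and we recover the extrapolation rate $e^{O(s\sqrt\delta)}$ of [Zha26]. We need the lemma for smaller $R$.

**Proof :**
(Lemma 6) After an affine change of variable, $H=[0,2\pi]$ and $J=[-2\pi\delta,0]$. Take $r$ from (9), and set
$$m=\sqrt{7/\delta},\qquad T=700+R/240,\qquad Y=T/\delta\ge100.$$
Call $\xi\in\mathbb Z+\frac12$ *good* if $\xi\notin E_m$ and $\Xi(\xi)\le\delta$, and *bad* otherwise. By (3) there are $O(s/\sqrt\delta)$ bad points.

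Choose a good $\xi_0$ to the left of all the $\lambda_j$. Let $\xi_{l+1}$ be the least good point that is at least $\xi_l+Y$, and stop at a point $\xi_*$ to the right of all the $\lambda_j$. Put $\ell_l=\xi_{l+1}-\xi_l$ and $h_l=\delta\ell_l$. Call $l$ *long* if $h_l>2T$. A long gap contains at least $\ell_l/3$ bad points, so
$$\sum_{l\text{ long}}h_l\lesssim s\sqrt\delta. \tag{10}$$

Let $\Gamma_l$ be the boundary of the rectangle $[\xi_l,\xi_{l+1}]\times[-\ell_l,\ell_l]$, and put
$$F_l(t)=\oint_{\Gamma_l}\frac{r(z)e^{izt}}{1-e^{2\pi iz}}\,dz .$$
By the residue theorem,
$$f(t)=\sum_lF_l(t)+\sum_{\xi_0<k<\xi_*}r(k)e^{ikt}.$$
The last sum is periodic, and its squared norm in $L^2(J)$ is at most $7\int_H|f|^2$.

On $\Gamma_l$ we have $|1-e^{2\pi iz}|\ge\frac12$ and $|z-\xi_l|\le2\ell_l$. Apply (6) at $\xi_{l+1}$ for the right side of the rectangle, and at $\xi_l$ for the other three sides. With $A_l=A(\xi_l)+A(\xi_{l+1})$, this gives
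$$\oint_{\Gamma_l}|r||dz|\lesssim\sqrt{\ell_l}\,e^{6h_l}A_l.$$
Since the $\xi_l$ are $Y$-separated, $\sum_lA_l^2\lesssim\sum_k|r(k)|^2\le\int_H|f|^2$. Expanding $e^{i(z-\xi_l)t}$ in a power series, we get
$$F_l(t)=e^{i\xi_lt}\sum_{n\ge0}c_{l,n}\left(\frac t{2\pi\delta}\right)^n,\qquad\sqrt\delta\,|c_{l,n}|\lesssim A_le^{7h_l}\frac{(13h_l)^n}{n!}\le A_le^{60h_l}4^{-n}.$$

Let $g$ be the sum of the terms with $l$ long and $n\le100h_l$. By (10), its order and its number $B$ of polynomials are as claimed. Every remaining term satisfies $\sqrt\delta|c_{l,n}|\lesssim A_le^{120T}2^{-n}$.

For $Y$-separated frequencies and arbitrary coefficients $u_l$, one has $\int_J|\sum_lu_le^{i\xi_lt}|^2\le(|J|+2\pi/Y)\sum_l|u_l|^2$ [MV74]. Here $|J|+2\pi/Y\lesssim\delta$. So the remaining terms with a given $n$ have a sum of norm $O(e^{120T}2^{-n}\|f\|_{L^2(H)})$ in $L^2(J)$. Sum over $n$ and use $e^{240T}\lesssim e^R$. ∎

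**Lemma 7.** *Let $U$ be continuous, convex and nondecreasing on $[a,b]$, and let $d(x)=\frac12\min(x-a,b-x)$. There is a function $\beta\ge0$ with $\int_a^b\beta\le4(U(b)-U(a))$ and the following property. For each $x\in(a,b)$ there are $x'\in[x+d(x)/18,\,b]$ and a polynomial $q$ such that*
$$q(x)=1,\qquad\deg q\lesssim\beta(x)\sqrt{(x-a)d(x)},\qquad|q(t)|^2\le e^{4+U(x)-U(t)}\ \text{ on }[a,x'].$$

**Proof :**
(Lemma 7) Write $d=d(x)$ and let $U'$ be the right derivative. Set
$$\beta(x)=U'(x)+\sum_{j\ge0}\left(U'(x+2^{-j}d)-U'(x-2^{-j}d)\right).$$
The maps $x\mapsto x\pm2^{-j}d(x)$ are bijections of $[a,b]$ with slopes $1\pm2^{-j-1}$. Changing variables, the $j$th summand has integral at most $\frac43\,2^{-j}(U(b)-U(a))$. The bound on $\int\beta$ follows.

We first work on $[x-d,x+d]$, using a product in the manner of [Ing34]. For $|u|\le1$ put
$$W(u)=U(x+du)-U(x),\qquad M=d\,U'(x),\qquad\omega(u)=W(u)+W(-u).$$
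By convexity, $\omega$ is nonnegative and nondecreasing on $[0,1]$, and $W(u)\le Mu+\omega(|u|)$. Also $M+\sum_j2^j\omega(2^{-j})\le d\beta(x)$.

With $n_j=2^{j+3}+1$, the function $D_j(u)=\sin(n_j\arcsin u)/(n_ju)$ is a polynomial of degree $2^{j+3}$. It satisfies $D_j(0)=1$, and $|D_j(u)|\le\min(1,1/(n_j|u|))$ on $[-1,1]$. Define the finite product
$$h(u)=(1-u)^{\lfloor M/2\rfloor}\prod_{j\ge0}D_j(u)^{\lfloor\omega(2^{-j})\rfloor}.$$
Then $h(0)=1$ and $\deg h\le8d\beta(x)$. For $2^{-j-1}\le|u|\le2^{-j}$ we have $|D_j(u)|\le1/4$, and so
$$|h(u)|\le e^{2-Mu/2-\omega(2^{-j})}\le e^{2-W(u)/2}. \tag{11}$$

Next we fold a longer interval into $[x-d,x+d]$ using the Chebyshev polynomial $T_n$. Put
$$n=\left\lceil2\sqrt{(x-a)/d}\right\rceil,\qquad v_0=\cos\frac\pi{2n},\qquad\rho=\frac{x-a}{1+v_0},\qquad x'=a+2\rho,$$
$$\psi(t)=x+\frac{\rho}{T_n'(v_0)}\,T_n\!\left(\frac{t-a}\rho-1\right).$$
Then $\psi(x)=x$ and $\psi'(x)=1$. Since $T_n'(v_0)\ge2n^2/\pi$, we have $|\psi-x|\le d$ on $[a,x']$.

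Moreover $\psi(t)\ge t$ on $[a,x']$. On the part corresponding to $[\cos(\pi/n),1]$ this holds because $T_n$ is convex there. It persists further left because $T_n\ge-1=T_n(\cos(\pi/n))$ on $[-1,1]$. In particular $x'\le\psi(x')\le b$. Also $x'-x=\rho(1-v_0)\ge\rho/n^2\ge d/18$.

Take $q=h((\psi-x)/d)$, whose degree is at most $8nd\beta(x)$. The required bound on $|q|$ follows from (11) and $U(\psi(t))\ge U(t)$. ∎

From now on we take $p$ upper semicontinuous and write $p=e^{-U}\sup p$. Thus $U$ is convex, $\min U=0$, and $I_k=\{U\le2^k\}$ is compact for every $k\in\mathbb Z$. Our last lemma supplies both lower bounds.

**Lemma 8.** *For each $\eta\in(0,1)$ there is an integer $K$, depending only on $\eta$, such that the following holds. Suppose that $k\ge0$ and $\gamma_k\ge\max(2^{-k},K2^k/s)$, and let $S_k=I_{k+K}\setminus I_k$. Then the span of some $s$ exponentials $e^{i\lambda_jt}$ has a subspace $V_k$ of dimension at least $s\gamma_k/K$ with*
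$$\int_{\mathbb R\setminus S_k}|f|^2p\le\eta\int|f|^2p\qquad(f\in V_k). \tag{12}$$

**Proof :**
(Lemma 8) Put $\Lambda=2^k$. Let $D$ be the length of the longer component of $I_{k+1}\setminus I_k$, say the right one. Then $\delta=D/w_k$ lies in $[\gamma_k^2/2,1]$, so $w_k\le2\Lambda^2D$. For a point outside $I_k$, write $Du$ for its distance from $I_k$. By convexity, $U\ge\Lambda u$ at that point.

Let $\varphi$ be the Chebyshev polynomial of degree $m=\lceil\delta^{-1/2}\rceil$, rescaled to $I_k$. Then $|\varphi|\le1$ on $I_k$, and outside $I_k$ we have $|\varphi|=T_m(1+2\delta u)\le e^{4\sqrt u}$. On the right, $\varphi$ is convex in $u$, and $2\le d\varphi/du\le e^6$ for $0\le u\le1$. Hence it maps $\frac12\le u\le1$ onto an interval $J\subseteq[2,e^4]$ of length at least $1$.

Consider $f=\varphi^{M\Lambda}h(\varphi)$, where $M$ is an integer to be chosen, $\deg h<\Lambda$ and $\int_J|h|^2=1$. Expansion in Legendre polynomials gives $|h(y)|\le(C\max(1,|y|))^\Lambda$ on $\mathbb R$, with $C$ absolute. Therefore
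$$\int_{S_k}|f|^2e^{-U}\ge De^{-6-2\Lambda}4^{M\Lambda},\qquad\int_{I_k}|f|^2e^{-U}\le2\Lambda^2DC^{2\Lambda},$$
$$\int_{\mathbb R\setminus I_{k+K}}|f|^2e^{-U}\le2DC^{2\Lambda}\int_0^\infty e^{\Lambda\left(8(M+1)\sqrt u-\max(2^K,u)\right)}du .$$
Choose $M$ so that $\frac\eta2e^{-6-2\Lambda}4^{M\Lambda}\ge(2\Lambda^2+2)C^{2\Lambda}$ for all $\Lambda\ge1$. Then choose $K\ge6(M+1)$ so that the last integral is at most $1$ for all $\Lambda\ge1$. We obtain a $\Lambda$-dimensional space $\mathcal P$ of polynomials satisfying (12) with $\eta/2$. Their degrees are less than
$$n=(M+1)\Lambda m\le3(M+1)\Lambda/\gamma_k\le s.$$

Now take the sum of the spaces $e^{ij\Omega t}\mathcal P$, $1\le j\le\lfloor s/n\rfloor$. Its dimension is $\lfloor s/n\rfloor\Lambda\ge s\gamma_k/K$. By the Riemann–Lebesgue lemma, the cross terms on both sides of (12) vanish as $\Omega\to\infty$. Fix a large $\Omega$, and then replace the variable of the polynomials by $(e^{i\theta t}-1)/i\theta$ with $\theta$ small. This uses at most $s$ frequencies and gives $V_k$. ∎

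**Proof :**
(Proposition 1) We may use $e^{-U}$ in place of $p$ in the definition of $\tau_s$. Lemma 5 gives $\int_{I_0}\tau_s\lesssim s$. By symmetry, it remains to bound the integral to the right of $I_0$.

Let $x_k$ be the right endpoint of $I_k$. Fix $k\ge0$ with $x_k<x_{k+1}$, so that $U(x_j)=2^j$ for $j\le k$. Put
$$a=x_{k-1},\qquad b=x_{k+1},\qquad R=2^{k-3},\qquad\delta_k=w_{k+1}/w_{k-2}-1\le7.$$
Let $x\in(x_k,b)$ and $\Delta(x)=\sqrt{(x-a)(b-x)}$. Convexity gives $b-x_k\le2(x_k-a)$, so $d(x)\ge(b-x)/4$ in Lemma 7.

Let $f$ be $s$-sparse with $\int|f|^2e^{-U}=1$. Take $g$ from Lemma 6 with $H=I_{k-2}$ and $J=[x_{k-2},b]$, for which $|J|\le\delta_k|H|$. We have $\int_H|f|^2\le e^{2R}$, and hence
$$\int_a^b|f-g|^2\lesssim e^{3R}.$$
Since $U\ge4R$ on $[a,b]$, it follows that $\int_a^b|g|^2e^{-U}\lesssim1$. Also $f-g$ has order $O(s)$, so Lemma 5 gives
$$e^{-U(x)}|f(x)-g(x)|^2\lesssim se^{-R}/\Delta(x). \tag{13}$$

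Take $q$ and $x'$ from Lemma 7. Multiplication by $q$ raises the order of $g$ by at most $B\deg q$. So $qg$ has order $O(s\sqrt{\delta_k}\,(1+\deg q/R))$. Moreover $e^{-U(x)}\int_a^{x'}|qg|^2\lesssim\int_a^b|g|^2e^{-U}\lesssim1$. Applying Lemma 5 to $qg$ on $[a,x']$ yields
$$e^{-U(x)}|g(x)|^2\lesssim s\sqrt{\delta_k}\left(\frac1{\Delta(x)}+\frac{\beta(x)}R\right). \tag{14}$$
The right sides of (13) and (14) do not depend on $f$. Since $\int_a^b1/\Delta=\pi$ and $\int_a^b\beta\le64R$,
$$\int_{x_k}^{x_{k+1}}\tau_s\lesssim se^{-2^{k-3}}+s\sqrt{\delta_k}.$$
Once $2^k$ exceeds a fixed multiple of $s$, Lemma 6 forces $B=0$ and the second term is absent. As $\sqrt{\delta_k}\le2(\gamma_{k-2}+\gamma_{k-1}+\gamma_k)$ and every $\gamma_j\le1$, summing over $k$ proves the upper bound in (1).

For the lower bound, note that any orthonormal $f_l\in L^2(p)$ in the span of $s$ exponentials satisfy $p\sum_l|f_l|^2\le\tau_s$. Call $k$ *admissible* if it meets the hypothesis of Lemma 8, and take $\eta=\frac12$. For admissible $k$ we get $\int_{S_k}\tau_s\ge s\gamma_k/2K$. Each point lies in at most $K$ of the $S_k$. The other $k\le\log_2s$ contribute at most $2+2K$ to $L_p(s)$. So
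$$\int\tau_s\ge\frac{s\,(L_p(s)-3-2K)}{2K^2},$$
which together with $\int\tau_s\ge s$ completes the proof. ∎

**Proof :**
(Proposition 2) We first bound the ridge leverage score $\tau_{\mu,\epsilon}(x)=p(x)\,v_x^*(G+\epsilon)^{-1}v_x$ independently of $\mu$. The reduction to $\tau_s$ in Theorem 5 of [EMM20] loses a factor of $s$. We avoid this with a determinantal identity whose matrix form appears in [DKM20].

For a tuple $\lambda=(\lambda_1,\dots,\lambda_n)$, let $G_\lambda$ and $v_{x,\lambda}$ be the restrictions to $\lambda$ of the kernel of $G$ and of $v_x$. Fredholm's expansion reads
$$\det(I+zG/\epsilon)=\sum_{n\ge0}\frac{z^n}{\epsilon^nn!}\int\det G_\lambda\,d\mu^n(\lambda).$$
Normalizing at $z=1$ defines a random pair $(n,\lambda)$. The generating function shows that $n$ is a sum of independent Bernoulli variables with total mean $s_{\mu,\epsilon}\le s$. Hence $\mathrm E\,n^2\le2s^2$.

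Apply the same expansion to $G+p(x)v_xv_x^*$, and use the rank-one determinant formula on both sides. Tuples with a repeated entry contribute nothing, and $G_\lambda$ is invertible for all others. We get
$$\tau_{\mu,\epsilon}(x)=\mathrm E\left[p(x)\,v_{x,\lambda}^*G_\lambda^{-1}v_{x,\lambda}\right]\le\mathrm E\,\tau_n(x)\le\bar\tau(x):=8\sum_{j\ge0}4^{-j}\tau_{2^js}(x).$$
By (1) and $L_p(2^js)\le L_p(s)+j$, the total $S=\int\bar\tau$ is $O(sL_p(s))$.

Draw $N$ independent points from $\bar\tau/S$, and give a point $x$ the weight $Sp(x)/(N\bar\tau(x))$. Let $\|\cdot\|_N$ and $\hat G$ be the weighted empirical versions of $\|\cdot\|_p$ and $G$. Then $(G+\epsilon)^{-1/2}\hat G(G+\epsilon)^{-1/2}$ is an average of $N$ i.i.d. positive rank-one operators of norm at most $S$. Their mean has norm at most $1$ and trace at most $s$. By the operator Bernstein inequality [Min17], any such average is within $\frac12$ of its mean with probability $0.95$, once $N\ge CS\log(2s)$ with $C$ absolute. In that event $G+\epsilon\preceq2(\hat G+\epsilon)$.

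Let $\hat\alpha$ minimize $\|f_{\hat\alpha}-f_\alpha-\nu\|_N^2+\epsilon\|\hat\alpha\|_\mu^2$. This objective is a nonnegative quadratic, so
$$\|f_{\hat\alpha}-f_\alpha\|_p^2\le2\left\langle(\hat G+\epsilon)(\hat\alpha-\alpha),\hat\alpha-\alpha\right\rangle\le2\left(\|\nu\|_N^2+\epsilon\|\alpha\|_\mu^2\right).$$
By Markov's inequality, $\|\nu\|_N^2\le20\|\nu\|_p^2$ with probability $0.95$. This proves (2).

For the lower bound, apply Lemma 8 with a small absolute constant $\eta$. Let $k$ be admissible and let $n=\dim V_k$. Suppose that the expected number of sample points in $S_k$ is less than $n/10$. Take $\mu$ uniform on the $s$ frequencies of the lemma, so that $s_{\mu,\epsilon}\le s$. Take $\epsilon$ so small that $\epsilon\|\alpha\|_\mu^2\le\eta\|f_\alpha\|_p^2$ for all $\alpha$. Let $f_\alpha$ be a standard Gaussian vector in $V_k$, and let $\nu=-f_\alpha\mathbf 1_{\mathbb R\setminus S_k}$.

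With probability at least $0.8$, fewer than $n/2$ points fall in $S_k$. The observations are then independent of the component of $f_\alpha$ in a subspace of dimension at least $n/2$. So $\|\hat f-f_\alpha\|_p^2\ge cn$ with conditional probability $0.9$, where $c>0$ is absolute. On the other hand, $\|f_\alpha\|_p^2\le10n$ with probability $0.9$, and then the right side of (2) is at most $800\eta n$. For $\eta<c/800$, (2) fails with probability at least $0.6$, a contradiction.

Thus every admissible $S_k$ receives at least $s\gamma_k/10K$ points in expectation. The same argument with a full $s$-dimensional span and $\nu=0$ gives $N\ge s/10$. Summing over $k$ as in the preceding proof gives $N\gtrsim sL_p(s)$. ∎

**Remark 9.** The total in (1) has order $s$ for the uniform density and $s\log s$ for the Gaussian, Laplace and logistic densities. Intermediate rates also occur: it has order $s\sqrt{\log s}$ for $p\propto e^{-\cosh x}$, and $s(1+\theta^{-1/2}\log s)$ for $p\propto e^{-|x|^\theta}$, uniformly in $\theta\ge1$.

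No near-linear bound holds for all log-concave densities in the plane. For the standard Gaussian there, functions of the coordinate along $x$ give a score of at least $\tau_s(|x|)/\sqrt{2\pi}$ at $x$. By Lemma 8 with $2^k\asymp s$, this integrates to $\Omega(s^{3/2})$. On the line, we have not determined whether the factor $\log(2s)$ in Proposition 2 is necessary.

## References

[AKM+19] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

[BE06] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.

[CP19] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

[DKM20] M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

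[Dya02] K. Dyakonov. Differentiation in star-invariant subspaces I. *J. Funct. Anal.* 192, 2002.

[EMM20] T. Erdélyi, C. Musco and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020. arXiv:2006.07340.

[Erd17] T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics* 208, 2017.

[Ing34] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.

[Min17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[MV74] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.

[Zha26] R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.
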